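\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[]{algorithm2e}
\newcommand{\e}{\epsilon}
\newcommand{\La}{\Lambda}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ot}{\tilde O}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Simultaneous diagonalization at the cost of one SVD: the non-orthogonal, asymmetric, and noisy setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kuleshov, Chaganty and Liang asked whether non-orthogonal joint diagonalization can be as fast as the singular value decomposition. We show that it can, up to logarithmic factors, while remaining robust to noise. Given $L$ noisy $d_1\times d_2$ matrices with $k$ common factors, our algorithm takes $\Ot((L+k)d_1d_2)$ operations. It diagonalizes the matrices without any gap assumption, and it recovers every component that the noise level and its own gap allow. For well-conditioned factors, both error bounds are optimal up to polylogarithmic factors. Earlier guarantees at this speed lose at least a polynomial in the dimension.
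\end{abstract}

\section{Introduction}

Suppose that we observe matrices
\begin{align}\label{eq:model}
M_l = U\La_lV^T+E_l,\qquad l=1,\dots,L.
\end{align}
The factors $U\in\R^{d_1\times k}$ and $V\in\R^{d_2\times k}$ are shared and need not be orthogonal, the weights $\La_l$ are diagonal, and the $E_l$ are noise. Recovering the factors and weights is the asymmetric, low-rank form of simultaneous diagonalization. It is also the problem of decomposing a third-order tensor, which underlies moment methods for latent variable models.

Kuleshov, Chaganty and Liang \cite{kcl} extended Jacobi-type algorithms to this setting. They left open whether the non-orthogonal problem can be solved as quickly as an ordinary SVD \cite[Section 4]{kcl}. They also observed that the available error bounds describe a global minimizer, which algorithms are not known to find. Their remedy applies to orthogonal factors, below an unspecified noise threshold.

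The two issues are linked. Without noise, one can compress to $k$ dimensions and solve one generalized eigenvalue problem, which costs about as much as an SVD. But this places $k$ eigenvalues on a line, and the resulting small gaps amplify noise by a power of $k$. Avoiding that loss is a main reason to diagonalize many matrices jointly. The question is therefore whether speed and robustness can be had together.

We show that they can (Theorem \ref{thm:main}). Up to logarithms, our algorithm costs one pass over the input plus one rank-$k$ SVD of a single matrix. Its running time depends on neither the gaps nor the conditioning. Its error exceeds the best possible by a factor that is polynomial in the condition number and polylogarithmic in the dimensions and the noise level. For a $d\times d\times d$ tensor with constant conditioning and gaps, it recovers all components in time $\Ot(d^3)$ from adversarial noise of inverse polylogarithmic size.

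\section{Background}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The weight vector of component $j$ is $\lambda_j=((\La_l)_{jj})_{l}\in\R^L$. Throughout, we assume that
\begin{gather}
|\lambda_j|=1,\qquad\text{the $k$ singular values of $U$ and of $V$ lie in }[1/\kappa,\kappa],\label{eq:cond}\\
\Big\|\sum_lE_l^TE_l\Big\|\le\e^2,\qquad\Big\|\sum_lE_lE_l^T\Big\|\le\e^2,\qquad 0<\e<1.\label{eq:noise}
\end{gather}
Nonzero weight vectors can always be normalized by rescaling the columns of the factors, so $\kappa$ also accounts for unequal weights. Condition \eqref{eq:noise} bounds two unfoldings of the noise tensor in operator norm. The noise is otherwise arbitrary. In the model of \cite{kcl}, where $\|E_l\|\le\e_0$, one may take $\e=\sqrt L\,\e_0$.

The \emph{gap} of component $j$ is
$$\gamma_j=\min_{i\ne j}\sin\angle(\lambda_i,\lambda_j),$$
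with $\gamma_1=1$ if $k=1$. Gaps may be zero. In terms of the modulus of uniqueness used in \cite{afsari08,kcl}, $\gamma_j^2=\min_{i\neq j}(1-\rho_{ij}^2)$.

Let $\tau=\log_2(4d_1d_2/\e)$. The notation $\Ot$ hides a fixed power of $\tau$. We write $x\lesssim y$ if $x\le(\kappa\tau)^{O(1)}y$, and $O_*(y)$ for a term of norm $\lesssim y$. A matrix is \emph{well conditioned} if it has full rank and its singular values are both $\lesssim1$ and $\gtrsim1$. We count operations in exact real arithmetic with square roots and random draws, and we charge $O(dk^2)$ for the SVD of a $d\times k$ matrix with $d\ge k$.

\subsection{Previous work}

The Jacobi method \cite{cardoso} and QRJ1D \cite{afsari06} minimize the off-diagonal mass by local updates. Variants of the former converge to stationary points \cite{luc}. The global minimizer has a first-order perturbation theory \cite{afsari08,kcl}.

The eigenvalue method described above is usually called Jennrich's algorithm \cite{lra}. Its analyses require noise that is inverse polynomial in the dimensions, in $\kappa$ and in $1/\min_j\gamma_j$; see \cite{vij}. He and Kressner proved gap-free residual bounds for randomized methods of this kind. In the orthogonal case their bound amplifies the noise by $O(k^{3.5}L)$ \cite{hk1}. For congruence they give first-order bounds with polynomial losses \cite{hk2}. The closest result in running time is that of Koiran and Saha \cite{ks}, who decompose undercomplete symmetric tensors in linear time under inverse quasi-polynomial noise.

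Much larger noise, measured in the norm of an unfolding, can be handled by sum-of-squares methods \cite{mss} and their spectral variants \cite{ss}. Their basic setting is that of orthonormal components, and they take superlinear time. Song, Woodruff and Zhong \cite{swz} approximate arbitrary tensors in polynomial time, but use on the order of $k^2$ terms.

Several of our tools are borrowed. Reducing to logarithmically many random combinations is the idea of \cite{kcl2}. The splitting procedure in Section \ref{sec:frame} is a classical simulation of phase estimation \cite{kitaev,gn}, and we sample its outcomes as one samples from a tensor network \cite{fv}. The pivoting rule in Section \ref{sec:basis} is the sampler for projection determinantal processes \cite{hkpv}, also known as randomly pivoted Cholesky \cite{cetw}. Columns of a projection were used to build localized bases in \cite{dly}.

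\subsection{Standard facts}

\begin{enumerate}
\item[(F1)] Let $G$ have $m$ rows and independent $N(0,1/m)$ entries. Then $G$ preserves, within a factor $2$, the lengths of all vectors in a fixed plane, except with probability $O(e^{-\Omega(m)})$. The same holds for the Frobenius norm of a fixed matrix \cite{versh}.
\item[(F2)] Under \eqref{eq:noise}, independent standard Gaussians $g_l$ satisfy
$\Pr(\|\sum_lg_lE_l\|\ge t)\le(d_1+d_2)e^{-t^2/2\e^2}$ \cite{tropp}.
\item[(F3)] Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\beta$. If $\E Y\succeq\nu I$, then $Y\succeq\nu I/2$ except with probability $ke^{-\nu/8\beta}$. If $t\ge6\|\E Y\|$, then $\|Y\|\le t$ except with probability $k2^{-t/\beta}$ \cite{tropp}.
\item[(F4)] For $Y$ with $d$ columns, $O(\log 2d)$ steps of randomized subspace iteration give, with probability $0.99$, a matrix $W$ with $k$ orthonormal columns such that $\|Y(I-WW^T)\|\le2\sigma_{k+1}(Y)$ \cite{mm}.
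\item[(F5)] $\sum_i(\sigma_i(Y)-\sigma_i(Y'))^2\le\|Y-Y'\|_F^2$ \cite{mirsky}.
\item[(F6)] Let $g(y)=\int e^{\mathrm ity}\,d\nu(t)$, and let $\theta_j,x_i$ be real. Multiplying each entry $Z_{ji}$ by $g(\theta_j-x_i)$ multiplies $\|Z\|$ by at most $|\nu|(\R)$. Indeed, the result is $\int e^{\mathrm it\diag\theta}Ze^{-\mathrm it\diag x}d\nu(t)$; compare \cite{bdm}.
\end{enumerate}

\section{Main result}

\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and a randomized algorithm with the following property. Assume \eqref{eq:model}--\eqref{eq:noise}, put $K=(\kappa\tau)^c$, and suppose that $K\e\le1$. Given the $M_l$ and the numbers $k,\kappa,\e$, the algorithm performs
$$O\big((L+k)\,d_1d_2\,\tau^c\big)$$
operations. It returns $\hat U\in\R^{d_1\times k}$, $\hat V\in\R^{d_2\times k}$ and diagonal matrices $\hat\La_l$. With probability at least $0.9$, the singular values of $\hat U$ and $\hat V$ lie in $[1/K,K]$ and both of the following hold.
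\begin{enumerate}
\item[(a)] Whatever the gaps,
$$\sum_l\|\hat U\hat\La_l\hat V^T-U\La_lV^T\|_F^2+\sum_l\|\hat U^+M_l(\hat V^+)^T-\hat\La_l\|_F^2\le K^2k\e^2 .$$
\item[(b)] For every $j$ with $\gamma_j>0$ there is a $t\in[k]$ such that
$$\|\hat u_t\otimes\hat v_t\otimes\hat\lambda_t-u_j\otimes v_j\otimes\lambda_j\|_F\le K\e/\gamma_j .$$
\end{enumerate}
\end{theorem}

The second sum in (a) bounds the usual off-diagonal objective. In (b), only the gap of component $j$ matters, so the other components need not be identifiable.

Both bounds are optimal up to $K$, already for $U=V=I$. For (a), move each $\lambda_j$ by a distance $\e$ on the sphere. This is noise of level $\e$, and it changes the model by $\sqrt k\,\e$ in Frobenius norm. For (b), take $k=2$ and weight vectors at an acute angle, with gap $\gamma\ge\e$. Rotate both factors by $\phi=\arcsin(\e/2\gamma)$. This is noise of level $|\lambda_1-\lambda_2|\sin\phi\le\e$. The four rank-one terms of the two models are pairwise at least $\e/2\gamma$ apart, so no two terms approximate all four to better than $\e/4\gamma$.

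We have not optimized $c$, and we make no claim about practical speed or floating-point stability. The algorithm is not of Jacobi type, and it does not force $\hat U=\hat V$ on symmetric input.

The proof has four parts. Section \ref{sec:reduce} turns the input into a few $k\times k$ matrices that are close to a commuting family. Section \ref{sec:frame} finds $\Ot(k)$ approximate common eigenvectors that form a well-conditioned spanning set. Section \ref{sec:basis} extracts a basis from them. Section \ref{sec:pert} reads off the decomposition.

\section{Low-rank and asymmetric matrices}\label{sec:reduce}

The constant $c$ is chosen last. Thus any quantity that is $\lesssim\e$ may be assumed much smaller than any quantity that is $\gtrsim1$. The thresholds used by the algorithm are set from such a priori bounds, which depend only on $\kappa,\tau,\e$. Each probability below is conditional on the success of the earlier steps.

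\subsection{Compression}

Let $m$ be a large constant multiple of $\lceil\tau\rceil$. Let $G\in\R^{m\times L}$ be as in (F1), and put
$$\omega_j=G\lambda_j/|G\lambda_j|,\qquad\Omega_a=\diag(\omega_{1a},\dots,\omega_{ka}),\qquad U'=U\diag(|G\lambda_j|).$$

\begin{lemma}[Compression]\label{lem:compress}
In $\Ot((L+k)d_1d_2)$ operations we can compute $W\in\R^{d_2\times k}$ with orthonormal columns and $\bar M_1,\dots,\bar M_m\in\R^{d_1\times k}$ such that, with probability $0.98$:
\begin{enumerate}
\item[(i)] $G$ preserves lengths within a factor $2$ on every $\operatorname{span}(\lambda_i,\lambda_j)$;
\item[(ii)] $\|V-WW^TV\|\lesssim\e$, and $\Gamma=V^TW$ is well conditioned;
\item[(iii)] $\|\bar M_a-U'\Omega_a\Gamma\|\le\e$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form $M'_a=\sum_lG_{al}M_l$. By (F1), (F2) and a union bound, with probability $0.99$ we have (i) and $\|M_a'-U'\Omega_aV^T\|\le\e$ for all $a$. Since $\sum_a\Omega_a^2=I$,
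\begin{align}\label{eq:stack}
\sum_a|U'\Omega_az|^2\ge|z|^2/4\kappa^2\qquad(z\in\R^k).
\end{align}
Stack the $M_a'$ vertically. The stack is within $\sqrt m\,\e$ of a matrix of rank $k$. Applying (F4) to it and using \eqref{eq:stack} gives $\|V^T(I-WW^T)\|\le6\kappa\sqrt m\,\e$, which implies (ii). Set $\bar M_a=M'_aW$. \qed
\end{proof}

\subsection{Removing the left factor}

Jennrich's algorithm removes $U$ by dividing by one combination of the matrices. There may be no well-conditioned combination to divide by. We instead solve a least squares problem that uses all the matrices.

Put $p=m^2$ and $\theta_j=\omega_j\omega_j^T\in[-1,1]^p$. For $\alpha\in[p]$, let $D_\alpha=\diag(\theta_{1\alpha},\dots,\theta_{k\alpha})$. By Lemma \ref{lem:compress}(i),
\begin{align}\label{eq:angles}
|\theta_i-\theta_j|=\sqrt2\sin\angle(\omega_i,\omega_j)\ge\tfrac14\sin\angle(\lambda_i,\lambda_j).
\end{align}

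\begin{lemma}[A nearly commuting family]\label{lem:commute}
In $\Ot(d_1k^2)$ operations we can compute $X_1,\dots,X_p\in\R^{k\times k}$ with $\|\Gamma X_\alpha\Gamma^{-1}-D_\alpha\|\lesssim\e$.
\end{lemma}

\begin{proof}
Consider arrays $Y=(Y_{aa'})_{a,a'\in[m]}$ of vectors in $\R^k$ with $Y_{aa'}=Y_{a'a}$. Define
$$\mathcal KY=\Big((\bar M_aY_{a'a''}-\bar M_{a'}Y_{aa''})_{a,a',a''},\ \sum_aY_{aa}\Big),$$
and define $\mathcal K_0$ in the same way from the matrices $U'\Omega_a\Gamma$. Then $\|\mathcal K-\mathcal K_0\|\lesssim\e$.

Let $Y^j$ be the symmetric $m\times m$ matrix with entries $(\Gamma Y_{aa'})_j$. Since $U'$ and $\Gamma$ are well conditioned, Lagrange's identity gives
$$|\mathcal K_0Y|^2\gtrsim\sum_j\Big(\|(I-\omega_j\omega_j^T)Y^j\|_F^2+(\operatorname{tr}Y^j)^2\Big).$$
Write $Y^j=t\omega_j\omega_j^T+Y'$ with $t=\omega_j^TY^j\omega_j$. By symmetry, $\|Y'\|_F^2\le2\|(I-\omega_j\omega_j^T)Y^j\|_F^2$. Also $|t|\le|\operatorname{tr}Y^j|+\sqrt m\|Y'\|_F$. Hence $|\mathcal K_0Y|\gtrsim|Y|$, and the same holds for $\mathcal K$.

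Define $X_{aa'}y=(\mathcal K^+(0,y))_{aa'}$. The array $Y^0_{aa'}=\Gamma^{-1}\Omega_a\Omega_{a'}\Gamma y$ satisfies $\mathcal K_0Y^0=(0,y)$. Therefore
$$\mathcal K^+(0,y)-Y^0=\mathcal K^+(\mathcal K_0-\mathcal K)Y^0=O_*(\e|y|).$$
This is the claim, with $\alpha=(a,a')$. The matrix of $\mathcal K$ has $\Ot(d_1)$ rows and $\Ot(k)$ columns, which gives the cost. \qed
\end{proof}

\section{Noisy matrices}\label{sec:frame}

The algorithm handles vectors $b\in\R^k$. We analyze them in the \emph{model coordinates} $z=\Gamma b$, which the algorithm does not know.

A \emph{labeled matrix} is a matrix $Z$ with $k$ rows, together with a label $x_i\in[-\pi/2,\pi/2)^p$ for each column $i$. A label is an estimate of a joint eigenvalue. Let $\Xi_\alpha=\diag(x_{1\alpha},x_{2\alpha},\dots)$, and define the residuals
$$R_\alpha(Z)=D_\alpha Z-Z\Xi_\alpha,\qquad\operatorname{res}(Z)=\max_\alpha\|R_\alpha(Z)\|.$$
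The entries of $R_\alpha(Z)$ are $(\theta_{j\alpha}-x_{i\alpha})Z_{ji}$. Consequently,
\begin{align}\label{eq:rowcol}
\sum Z_{ji}^2\,|\theta_j-x_i|^2\le p\operatorname{res}(Z)^2,
\end{align}
where the sum runs along any one row or any one column.

\begin{proposition}\label{prop:frame}
In $\Ot(k^3)$ operations we can compute a labeled matrix $B$ with $N=O(k\tau)$ columns such that, with probability $0.98$, $Z=\Gamma B$ has rank $k$, is well conditioned, and satisfies $\operatorname{res}(Z)\lesssim\e$.
\end{proposition}

We first build such a matrix with exponentially many columns. We then sample its columns without forming it.

\subsection{Splitting and filtering}

Let $\mathcal E_\alpha$ be the Taylor polynomial of $e^{\mathrm iX_\alpha}$ of a sufficiently large degree $O(\tau)$. By Lemma \ref{lem:commute},
$\|\Gamma\mathcal E_\alpha\Gamma^{-1}-e^{\mathrm iD_\alpha}\|\le\mu$
for a known $\mu$ with $\e\le\mu\lesssim\e$. Choose $\delta\gtrsim1$ with $20\delta\|\Gamma\|\|\Gamma^{-1}\|\le1$. Let $n$ be the largest integer with $6p\mu2^n\le\delta$, and let
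$$n'=n-\lceil\log_2(3p/\delta^2)\rceil .$$
Then $1\le n'<n\le\tau$ and $2^{-n'}\lesssim\e$.

A \emph{step} $(\alpha,s)$ uses the real matrices $C,S$ defined by $C+\mathrm iS=\mathcal E_\alpha^{2^s}$. It gives a vector $b$ with current label $x$ the two children
\begin{align}\label{eq:children}
(C\cos\phi+S\sin\phi)b,\qquad(-C\sin\phi+S\cos\phi)b,\qquad\phi=2^sx_\alpha .
\end{align}
In the \emph{ideal} step, $\mathcal E_\alpha$ is replaced by $\Gamma^{-1}e^{\mathrm iD_\alpha}\Gamma$. The ideal children are obtained by multiplying $z_j$ by the cosine and by the sine of $2^s(\theta_{j\alpha}-x_\alpha)$.

Start from the roots $b=e_1,\dots,e_k$, each with label $0$, and apply two lists of steps.
\begin{itemize}
\item \emph{Splitting.} For $s=n-1,\dots,0$, apply the steps $(1,s),\dots,(p,s)$. The first child keeps its label. The second adds $\pi/2^{s+1}$ to $x_\alpha$. After these $T_1=pn$ steps, reduce all labels modulo $\pi$ into $[-\pi/2,\pi/2)^p$.
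\item \emph{Filtering.} For $s=n'-1,\dots,0$, apply the steps $(1,s),\dots,(p,s)$. Labels no longer change.
\end{itemize}
This gives a forest of depth $T=p(n+n')$. A leaf is \emph{accepted} if its path takes the first child at every filtering step. We write $\mathcal F$ for the map sending a node at depth $T_1$ to its accepted leaf. We apply $\mathcal F$ to labeled matrices column by column, in model coordinates.

We have $\|\Gamma\mathcal E_\alpha^{2^s}\Gamma^{-1}-e^{\mathrm i2^sD_\alpha}\|\le(1+\mu)^{2^s}-1\le2^{s+1}\mu$. So in model coordinates, both the block row and the block column formed by $C$ and $S$ differ from their ideal versions by at most
\begin{align}\label{eq:eta}
\eta_s=3\cdot2^s\mu,\qquad\text{and}\qquad\sum_{\text{all steps}}\eta_s\le\delta\le\tfrac1{20}.
\end{align}
The ideal block column is an isometry, and the ideal block row is its transpose. We will also use the identity
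\begin{align}\label{eq:viete}
f_s(y):=\prod_{s'=0}^{s-1}\cos(2^{s'}y),\qquad f_s(y)\sin y=2^{-s}\sin(2^sy).
\end{align}

A step of frequency $2^s$ makes an error of order $2^s\mu$, which can be far larger than $\e$. However, the later filtering steps have lower frequencies, and they damp its effect on the residual by $2^{-s}$. This is the reason for the order of the steps.

\begin{lemma}[Filtering]\label{lem:filter}
Every labeled matrix $Y$ satisfies $\operatorname{res}(\mathcal FY)\lesssim\e\|Y\|$.
\end{lemma}

\begin{proof}
Taking first children maps $Y$ to
$$\begin{bmatrix}C&S\end{bmatrix}\begin{bmatrix}Y&0\\0&Y\end{bmatrix}\begin{bmatrix}\cos(2^s\Xi_\alpha)\\ \sin(2^s\Xi_\alpha)\end{bmatrix}.$$
The last factor is an isometry. Hence the ideal map does not increase the operator norm, and the actual map differs from it by at most $\eta_s\|Y\|$. By \eqref{eq:eta}, all intermediate matrices have norm at most $2\|Y\|$.

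By telescoping, $\mathcal FY$ is the ideal image of $Y$ plus one term for each step. The term for a step of frequency $2^s$ is a matrix of norm at most $2\eta_s\|Y\|$, to which all later ideal steps have been applied.

Fix $\alpha$, write $y=\theta_{j\alpha}-x_{i\alpha}$, and multiply the $(j,i)$ entry of every term by $\sin y$. Ideal steps act entrywise, so they commute with this operation and with each other. The steps following one of frequency $2^s$ include $(\alpha,s-1),\dots,(\alpha,0)$, which together multiply by $f_s(y)$. By \eqref{eq:viete} and (F6), that term now has norm at most $2^{-s}\cdot2\eta_s\|Y\|=6\mu\|Y\|$. In the same way, the ideal image of $Y$ now has norm at most $2^{-n'}\|Y\|$. The total is at most $(2^{-n'}+6pn'\mu)\|Y\|\lesssim\e\|Y\|$.

Finally, $|y|\le1+\pi/2<\pi$. On this range $y/\sin y$ agrees with a fixed smooth function of compact support, whose Fourier transform is integrable. By (F6), replacing $\sin y$ by $y$ costs an absolute constant. \qed
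\end{proof}

Next we check that filtering loses little in every direction. Let $\mathbf T$ be the matrix of all leaves and $\mathbf Z$ the matrix of accepted leaves, both in model coordinates.

\begin{lemma}[Accepted leaves]\label{lem:tree}
The nodes at each depth form a matrix of norm at most $2\|\Gamma\|$. Moreover, $\sigma_k(\mathbf T)\gtrsim1$ and $\mathbf Z\mathbf Z^T\succeq\frac34\mathbf T\mathbf T^T$.
\end{lemma}

\begin{proof}
By \eqref{eq:children}, a step maps the matrix $Y$ of current nodes to $[CY\ \ SY]$ times an orthogonal matrix. The latter depends only on the labels, which are the same in the ideal forest. Thus \eqref{eq:eta} gives the first claim. It also gives $\|\mathbf T-\mathbf T_0\|\le2\delta\|\Gamma\|$, where $\mathbf T_0$ is the ideal leaf matrix.

The matrix $\mathbf T_0$ has one block $\Theta\Gamma$ for each path. The matrices $\Theta$ are diagonal, and $\sum\Theta^2=I$. Hence $\sigma_k(\mathbf T_0)\ge\sigma_k(\Gamma)\ge20\delta\|\Gamma\|$, and $\sigma_k(\mathbf T)\ge18\delta\|\Gamma\|$.

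We claim that the rejected paths contribute at most $\delta^2I$ to $\sum\Theta^2$. Accepted paths correspond bijectively to labels $x\in(\pi2^{-n}\mathbb Z/\pi\mathbb Z)^p$. In a splitting step, each child receives the factor $\cos(2^s(\theta_{j\alpha}-x_\alpha))$, with $x$ its new label. Later changes of $x_\alpha$ are multiples of $\pi/2^s$ and affect only the sign of this factor. So for an accepted path,
$$\Theta_{jj}^2=\prod_\alpha f_n(y_\alpha)^2f_{n'}(y_\alpha)^2,\qquad y=\theta_j-x.$$
Fix $\alpha$. The sum of $f_n(y_\alpha)^2$ over the $2^n$ values of $x_\alpha$ is $1$, because each split preserves the sum of squares. Number these values $r=0,1,\dots$ by increasing distance from $y_\alpha$ to $\pi\mathbb Z$. The $r$-th has distance at least $r\pi/2^{n+1}$, so $|\sin y_\alpha|\ge r/2^n$. We also have
$$f_n(y_\alpha)^2\sin^2y_\alpha\le4^{-n},\qquad1-f_{n'}(y_\alpha)^2\le\min(1,4^{n'}\sin^2y_\alpha),$$
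where the second bound uses $|\sin(2^sy_\alpha)|\le2^s|\sin y_\alpha|$. With $w=2^{n-n'}$, it follows that
$$\sum_{x_\alpha}f_n(y_\alpha)^2\big(1-f_{n'}(y_\alpha)^2\big)\le\sum_{r\ge0}\min(w^{-2},r^{-2})\le\frac3w\le\frac{\delta^2}p.$$
Multiplying over $\alpha$ shows that the accepted paths contribute at least $1-\delta^2$ to each diagonal entry. This proves the claim.

The rejected columns of $\mathbf T_0$ therefore form a matrix of norm at most $\delta\|\Gamma\|$. Those of $\mathbf T$ form a matrix of norm at most $3\delta\|\Gamma\|\le\sigma_k(\mathbf T)/2$. The last assertion follows. \qed
\end{proof}

\subsection{Sampling}

The two children of $b$ are a rotation of the pair $(Cb,Sb)$. Quadratic statistics of the forest therefore do not depend on the labels, and $k\times k$ recursions compute them. Algorithm \ref{alg:sample} uses this. There $C_t,S_t$ denote the matrices of the $t$-th step.

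\begin{algorithm}[h]
\KwData{the matrices $C_t,S_t$ for $t=1,\dots,T$}
Set $F_0=I$ and $F_t=C_tF_{t-1}C_t^T+S_tF_{t-1}S_t^T$ for $t=1,\dots,T$\;
Set $H_T=F_T^{-1}$ and $H_{t-1}=C_t^TH_tC_t+S_t^TH_tS_t$ for $t=T,\dots,1$\;
\For{$i=1,\dots,N$}{
Pick a root $b$ with probability proportional to $b^TH_0b$\;
\For{$t=1,\dots,T_1$}{
Replace $b$ by a child $b'$, with probability proportional to $b'^TH_tb'$\;}
Let column $i$ of $B$ be the accepted leaf below $b$, with its label, scaled by $\sqrt{k/(N\,b^TH_{T_1}b)}$\;}
\caption{Sampling approximate common eigenvectors}\label{alg:sample}
\end{algorithm}

\begin{proof}[of Proposition \ref{prop:frame}]
Take $N$ to be a large constant multiple of $k\lceil\tau\rceil$. Repeated squaring computes all $C_t,S_t$ in $\Ot(k^3)$ operations. Algorithm \ref{alg:sample} takes $O(T(k^3+Nk^2))=\Ot(k^3)$ more.

The matrix $F_t$ is the sum of $bb^T$ over the nodes at depth $t$. In particular, $\Gamma F_T\Gamma^T=\mathbf T\mathbf T^T$. For a node $b$ at depth $t$,
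\begin{align}\label{eq:mass}
b^TH_tb=\sum_{z}z^T(\mathbf T\mathbf T^T)^{-1}z,
\end{align}
where $z$ runs over the leaves below $b$, in model coordinates. These numbers sum to $k$ at each depth. So the algorithm reaches a node $b$ at depth $T_1$ with probability $b^TH_{T_1}b/k$. By \eqref{eq:eta}, the leaves below $b$ have total squared length at least $|\Gamma b|^2/2$. Hence $b^TH_{T_1}b\gtrsim|\Gamma b|^2$.

The matrix $ZZ^T$ is a sum of $N$ independent rank-one terms and has mean $\mathbf Z\mathbf Z^T$. Multiply on both sides by $(\mathbf T\mathbf T^T)^{-1/2}$. Each term then has norm at most $k/N$, by \eqref{eq:mass}. The mean lies between $\frac34I$ and $I$, by Lemma \ref{lem:tree}. By (F3), with probability $0.99$,
$$\tfrac38\mathbf T\mathbf T^T\preceq ZZ^T\preceq6\,\mathbf T\mathbf T^T.$$

Similarly, $R_\alpha(Z)R_\alpha(Z)^T$ is a sum of independent terms, with mean $R_\alpha(\mathbf Z)R_\alpha(\mathbf Z)^T$. Lemma \ref{lem:filter}, applied to the matrix of all nodes at depth $T_1$, shows that the mean has norm $\lesssim\e^2$. Applied to a single node, it shows that each term has norm
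$$\lesssim\e^2|\Gamma b|^2\,k/(N\,b^TH_{T_1}b)\lesssim\e^2.$$
Now (F3) and a union bound over $\alpha$ give $\operatorname{res}(Z)\lesssim\e$ with probability $0.99$. \qed
\end{proof}

\section{Choosing a basis}\label{sec:basis}

We now reduce the $N$ columns to exactly $k$. We first set aside some vectors, called anchors, which will represent the isolated components. We then complete them to a basis at random.

For any $Q$ with $N$ rows, if the columns of $ZQ$ receive labels with matrices $\Xi'_\alpha$, then
\begin{align}\label{eq:combine}
R_\alpha(ZQ)=R_\alpha(Z)Q+Z(\Xi_\alpha Q-Q\Xi'_\alpha).
\end{align}

\subsection{Isolated components}

Fix a known $h\lesssim1$ that is at least each of $2^{10}$, $\kappa$, $m$, $\|\Gamma\|$, $\|\Gamma^{-1}\|$, $\|Z\|$, $1/\sigma_k(Z)$ and $\operatorname{res}(Z)/\e$.

\begin{lemma}[Anchors]\label{lem:anchor}
There is a $\Delta\lesssim\e$ for which the following holds with probability $0.99$. In $\Ot(k^3)$ operations we can compute $Q$ with orthonormal columns, and labels $x'_t$ for the columns of $A=ZQ$, such that:
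\begin{enumerate}
\item[(i)] $\|\Xi_\alpha Q-Q\Xi'_\alpha\|\lesssim\e$ for all $\alpha$, and $\operatorname{res}(A)\lesssim\e$;
\item[(ii)] the columns of $A$ have length at least $1/4h^3$, and every $\theta_j$ is within $2\Delta$ of some $x_t'$;
\item[(iii)] $\|A-A'\|\le h^{-10}$ for a matrix $A'$ whose columns have disjoint supports, with $A'_{jt}=0$ unless $|\theta_j-x'_t|<\Delta/2$.
\end{enumerate}
In particular, the columns of $A$ are independent and $A$ is well conditioned.
\end{lemma}

\begin{proof}
Put $r=2\sqrt p\,h^2\e$. For each $i\in[N]$, let $I_i$ be the set of columns whose labels are within $2r$ of $x_i$. Run $O(\tau)$ power iterations from a Gaussian start to find a unit vector $q_i$, supported on $I_i$, with $|Bq_i|\ge\|B_{I_i}\|/2$. With probability $0.99$ this succeeds for all $i$. The total cost is $\Ot(kN^2)$. Call $i$ \emph{heavy} if $|Bq_i|\ge1/4h^2$.

Row $j$ of $Z$ has length at least $1/h$. By \eqref{eq:rowcol}, its part on the labels farther than $r$ from $\theta_j$ has length at most $1/2h$. Hence some $x_i$ is within $r$ of $\theta_j$, and for this $i$ we have $\|Z_{I_i}\|\ge1/2h$. Thus $i$ is heavy.

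Let $\Delta\ge4r$. Greedily choose a maximal set of heavy indices whose labels are pairwise more than $\Delta$ apart. Let $Q$ consist of their vectors $q_i$, with labels $x_i$. Maximality and heaviness give (ii). The chosen $q_i$ have disjoint supports, so they are orthonormal and $\|\Xi_\alpha Q-Q\Xi'_\alpha\|\le2r$. By \eqref{eq:combine}, $\operatorname{res}(A)\le h\e+2hr$. This proves (i), with bounds that do not depend on $\Delta$.

Let $\chi$ be the normalized autocorrelation of a fixed smooth bump, supported in $(-\frac12,\frac12)$. Then $\chi(y)=\E e^{\mathrm i\xi y}$ for a real random variable with $\E|\xi|<\infty$. Define
$$A'_{jt}=A_{jt}\prod_\alpha\chi\big(\sqrt p\,(\theta_{j\alpha}-x'_{t\alpha})/\Delta\big).$$
This has the required supports. By (F6), each factor is a contraction in operator norm. Moreover, $1-\chi(y)=-\mathrm iy\,\E\int_0^\xi e^{\mathrm isy}ds$. Telescoping over $\alpha$ and applying (F6) again gives
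$$\|A-A'\|\le p^{3/2}\,\E|\xi|\operatorname{res}(A)/\Delta.$$
This is at most $h^{-10}$ for a suitable $\Delta\lesssim\e$. Finally, the columns of $A'$ are orthogonal, so $|Ay|\ge(1/4h^3-2h^{-10})|y|$ for all $y$. \qed
\end{proof}

\subsection{The remaining components}

For an orthogonal projection $P$ on $\R^N$, define
$$\mathcal I(P)=\sum_\alpha\|(I-P)\Xi_\alpha P\|_F^2=\frac12\sum_\alpha\|[\Xi_\alpha,P]\|_F^2=\frac12\sum_{i,i'}P_{ii'}^2|x_i-x_{i'}|^2 .$$
A \emph{pivot} draws $i$ with probability $P_{ii}/\operatorname{tr}P$, outputs $q=Pe_i/\sqrt{P_{ii}}$ with label $x_i$, and replaces $P$ by $P-qq^T$. Pivoting until $P=0$ produces an orthonormal basis of the range of $P$. The next lemma shows that the errors of successive pivots do not compound.

\begin{lemma}[Random pivoting]\label{lem:pivot}
Let $P$ have rank at most $k$. The resulting basis $Q'$, with label matrices $\Xi''_\alpha$, satisfies
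$$\E\sum_\alpha\|\Xi_\alpha Q'-Q'\Xi''_\alpha\|_F^2\le2(1+\ln k)\,\mathcal I(P).$$
\end{lemma}

\begin{proof}
Consider one pivot at rank $r\ge1$. The last formula for $\mathcal I$ and the identity $\E qq^T=P/r$ give
$$\E\sum_\alpha|(\Xi_\alpha-x_{i\alpha})q|^2=\frac{2\,\mathcal I(P)}r,\qquad\E\sum_\alpha|(I-P)\Xi_\alpha q|^2=\frac{\mathcal I(P)}r.$$
Subtracting, we find $\E\sum_\alpha|P(\Xi_\alpha-x_{i\alpha})q|^2=\mathcal I(P)/r$. For $P_1=P-qq^T$ we have
$$\mathcal I(P_1)=\mathcal I(P)-\sum_\alpha|(I-P)\Xi_\alpha q|^2+\sum_\alpha|P_1\Xi_\alpha q|^2 .$$
Since $P_1q=0$, we have $|P_1\Xi_\alpha q|\le|P(\Xi_\alpha-x_{i\alpha})q|$. Hence $\E\,\mathcal I(P_1)\le\mathcal I(P)$. So the pivot at rank $r$ contributes, in expectation, at most $2/r$ times the initial value of $\mathcal I$. Sum over $r$. \qed
\end{proof}

Let $P=B^+B=Z^+Z$, and let $\Pi$ be the projection onto the range of $PQ$. Obtain $Q'$ by pivoting on $P-\Pi$, and set
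$$\hat B=B\,[\,Q\ \ Q'\,]\in\R^{k\times k},\qquad\hat Z=\Gamma\hat B=[\,A\ \ ZQ'\,].$$
This takes $O(kN^2)$ operations. We call the columns that come from $Q$ the \emph{anchors}. Write $\hat x_t$ for the label of column $t$, and put $\varrho_t^2=\sum_j\hat Z_{jt}^2|\theta_j-\hat x_t|^2$.

\begin{proposition}\label{prop:basis}
With probability $0.99$:
\begin{enumerate}
\item[(i)] $\hat Z$ is well conditioned, $\sum_t\varrho_t^2\lesssim k\e^2$, and $\varrho_t\lesssim\e$ for every anchor $t$.
\item[(ii)] If $\gamma_j\ge32\Delta$, there is an anchor $t$ such that row $j$ and column $t$ of $\hat Z$, with the entry $(j,t)$ removed, both have length $\lesssim\e/\gamma_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $ZPQ=A$, the matrix $PQ$ is well conditioned. The columns of $Q'$ are orthonormal and orthogonal to it, and all these vectors lie in the row space of $Z$. Hence $\hat Z=Z[PQ\ \ Q']$ is well conditioned.

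Let $Y$ have independent columns, and let $P_Y$ project onto their span. For any square matrix $D$ of the right size,
$$(I-P_Y)\Xi_\alpha P_Y=(I-P_Y)(\Xi_\alpha Y-YD)Y^+.$$
Taking $Y=Z^T$ and $D=D_\alpha$ gives $\mathcal I(P)\lesssim k\e^2$. Taking $Y=PQ$ and $D=\Xi_\alpha'$, we have
$$\Xi_\alpha Y-YD=[\Xi_\alpha,P]Q+P(\Xi_\alpha Q-Q\Xi'_\alpha),$$
so $\mathcal I(\Pi)\lesssim k\e^2$. The commutator formula for $\mathcal I$ then gives $\mathcal I(P-\Pi)\lesssim k\e^2$. Lemma \ref{lem:pivot}, Markov's inequality and \eqref{eq:combine} bound the sum of $\varrho_t^2$ over the columns of $ZQ'$. For the anchors, use \eqref{eq:rowcol} and Lemma \ref{lem:anchor}(i).

(ii) By \eqref{eq:angles}, every other $\theta_i$ is at least $\gamma_j/4\ge8\Delta$ from $\theta_j$. Choose an anchor $t$ whose label is within $2\Delta$ of $\theta_j$. This label is at least $\gamma_j/8$ from every other $\theta_i$. So \eqref{eq:rowcol} gives
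\begin{align}\label{eq:col}
Ae_t=A_{jt}e_j+O_*(\e/\gamma_j).
\end{align}
Column $t$ of $A'$ is supported on $j$, and hence $|A_{jt}|\gtrsim1$. Every other column of $A'$ is nonzero and vanishes in row $j$. Its label is therefore within $\Delta/2$ of some $\theta_i$ with $i\ne j$, and at least $\gamma_j/8$ from $\theta_j$. By \eqref{eq:rowcol}, the rest of row $j$ of $A$ is $O_*(\e/\gamma_j)$.

It remains to bound row $j$ of $ZQ'$. Put $\Sigma=ZZ^T$. Then
$$[D_\alpha,\Sigma]=R_\alpha(Z)Z^T-ZR_\alpha(Z)^T=O_*(\e),$$
so $\Sigma e_j=\Sigma_{jj}e_j+O_*(\e/\gamma_j)$. Multiplying by $Z^+=Z^T\Sigma^{-1}$ and using \eqref{eq:col}, we obtain
$$Z^Te_j=(\Sigma_{jj}/A_{jt})\,Z^+Ae_t+O_*(\e/\gamma_j).$$
The vector $Z^+Ae_t=PQe_t$ is orthogonal to the columns of $Q'$. Thus $|e_j^TZQ'|\lesssim\e/\gamma_j$. \qed
\end{proof}

\section{Perturbation analysis}\label{sec:pert}

We can now define the output. Let $\hat b_t$ and $\hat z_t$ be the columns of $\hat B$ and $\hat Z$, and let
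$$Y_t=[\,M_1W\hat b_t\ \cdots\ M_LW\hat b_t\,]\in\R^{d_1\times L}.$$
Draw a fresh $\Phi\in\R^{m\times d_1}$ as in (F1). Let $\hat u_t$ be the longest of the vectors $\bar M_1\hat b_t,\dots,\bar M_m\hat b_t$, and set
$$\hat V=W\hat B^{-T},\qquad\hat\lambda_t=\frac{(\Phi Y_t)^T\Phi\hat u_t}{|\Phi\hat u_t|^2},\qquad(\hat\La_l)_{tt}=\hat\lambda_{tl}.$$
We never form $Y_t$. Computing the products $(\Phi M_l)(W\hat B)$ gives all the $\Phi Y_t$ in $\Ot((L+k)d_1d_2)$ operations.

The matrices $\hat B$ and $\hat V$ are well conditioned, and $|\hat u_t|\gtrsim1$ by \eqref{eq:stack}. Let $\La$ be the $k\times L$ matrix with rows $\lambda_j^T$. By \eqref{eq:noise},
\begin{align}\label{eq:Yt}
\|Y_t-U\diag(\hat z_t)\La\|_F\lesssim\e .
\end{align}

\begin{lemma}[Returning to the original matrices]\label{lem:lift}
With probability $0.99$, every $t$ satisfies $|\hat\lambda_t|\lesssim1$ and
$$\|U\diag(\hat z_t)\La-\hat u_t\hat\lambda_t^T\|_F\lesssim\varrho_t+\e .$$
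\end{lemma}

\begin{proof}
Let $\theta_i$ be the point nearest to $\hat x_t$, so that $|\theta_j-\theta_i|\le2|\theta_j-\hat x_t|$ for all $j$. Write $\lambda_j=c_j\lambda_i+r_j$ with $r_j\perp\lambda_i$. By \eqref{eq:angles}, $\sum_j\hat Z_{jt}^2|r_j|^2\lesssim\varrho_t^2$. By Lemma \ref{lem:compress}(i), $|Gr_j|\le2|r_j|$. Put $y=\sum_jc_j\hat Z_{jt}u_j$, so $|y|\lesssim1$. If $\hat u_t=\bar M_a\hat b_t$, then
$$\|U\diag(\hat z_t)\La-y\lambda_i^T\|_F\lesssim\varrho_t,\qquad\hat u_t=(G\lambda_i)_a\,y+O_*(\varrho_t+\e).$$
The second relation gives
$$\operatorname{dist}(y,\R\hat u_t)=\operatorname{dist}(\hat u_t,\R y)\,|y|/|\hat u_t|\lesssim\varrho_t+\e.$$
Together with \eqref{eq:Yt}, this shows that $Y_t=\hat u_t\lambda_*^T+Y'$ for some $\lambda_*$, with $\|Y'\|_F\lesssim\varrho_t+\e$. Neither $Y'$ nor $\hat u_t$ depends on $\Phi$. By (F1), with probability $0.99$ we have, for all $t$,
$$|\hat\lambda_t-\lambda_*|\le\|\Phi Y'\|_F/|\Phi\hat u_t|\le4\|Y'\|_F/|\hat u_t|.$$
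This proves the displayed bound. Since $\varrho_t\lesssim1$ and $|\hat u_t|\gtrsim1$, it also gives $|\hat\lambda_t|\lesssim1$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
All the events above hold together with probability at least $0.9$. We have $V^TWW^T=\hat Z\hat V^T$, so
\begin{align}\label{eq:V}
\|V^T-\hat Z\hat V^T\|\lesssim\e.
\end{align}

\emph{Total error.} Square the bound of Lemma \ref{lem:lift}, sum over $t$, and use Proposition \ref{prop:basis}(i). This gives $\sum_l\|U\La_l\hat Z-\hat U\hat\La_l\|_F^2\lesssim k\e^2$. Multiply on the right by $\hat V^T$. Since $\sum_l\La_l^2=I$ and the matrix in \eqref{eq:V} has $k$ rows,
\begin{align}\label{eq:total}
\sum_l\|U\La_lV^T-\hat U\hat\La_l\hat V^T\|_F^2\lesssim k\e^2 .
\end{align}

\emph{Individual components.} Suppose that $\gamma_j\ge32\Delta$, and let $t$ be the anchor from Proposition \ref{prop:basis}(ii). The column bound there and Lemma \ref{lem:lift} give
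$$\|\hat u_t\hat\lambda_t^T-\hat Z_{jt}u_j\lambda_j^T\|_F\lesssim\e/\gamma_j.$$
The row bound and \eqref{eq:V} give $v_j=\hat Z_{jt}\hat v_t+O_*(\e/\gamma_j)$. These two estimates prove (b) for $j$.

\emph{Conditioning of $\hat U$.} We make one last correction, which leaves the anchor columns $\hat U_1$ of $\hat U=[\hat U_1\ \hat U_2]$ unchanged. We can write $\hat U=\sum_a\bar M_a\hat BJ_a$ for diagonal $0/1$ matrices $J_a$ that sum to $I$. Hence $\|\hat U\|\lesssim1$.

Restrict the $J_a$ to the anchors and put $A''=\sum_a\Omega_aA'J_a$. The columns of $A''$ have disjoint supports. By \eqref{eq:stack} and Lemma \ref{lem:anchor}(ii), the columns of $\hat U_1$ have length at least $\beta=1/(16\kappa\sqrt m\,h^3)$. By Lemma \ref{lem:anchor}(iii),
$$\|\hat U_1-U'A''\|\le2\kappa mh^{-10}+O_*(\e)\le\beta/16\kappa^2.$$
The singular values of $U'$ lie in $[1/2\kappa,2\kappa]$. So the columns of $A''$ have length at least $15\beta/32\kappa$, and $\sigma_{\min}(\hat U_1)\ge\beta/8\kappa^2$.

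The block row $[U\La_lV^T]_l$ has $k$ singular values of size at least $\kappa^{-2}$. The block row $[\hat U\hat\La_l\hat V^T]_l$ equals $\hat U$ times a matrix of norm $\lesssim1$. By \eqref{eq:total} and (F5), there is a known $\sigma\gtrsim1$, $\sigma\le1$, with
$$\sum_{i\le k}\big(\sigma-\sigma_i(\hat U)\big)_+^2\lesssim k\e^2.$$
Let $\hat U_2^\perp$ be the projection of $\hat U_2$ onto the orthogonal complement of the range of $\hat U_1$. For each $x$ we have $\hat U_2^\perp x=\hat U(y,x)$, with $y$ linear in $x$. By the min-max principle, the $i$-th smallest singular value of $\hat U_2^\perp$ is at least that of $\hat U$.

Working within that orthogonal complement, raise to $\sigma$ every singular value of $\hat U_2^\perp$ that is below $\sigma$. Add the same change to $\hat U_2$. This takes $O(d_1k^2)$ operations and moves $\hat U$ by $\lesssim\sqrt k\,\e$ in Frobenius norm. Since $|\hat\lambda_t|\lesssim1$, the bound \eqref{eq:total} still holds. The new matrix has norm $\lesssim1$ and satisfies
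$$|\hat U(y,x)|\ge\max\big(\sigma|x|,\ \sigma_{\min}(\hat U_1)|y|-\|\hat U\||x|\big).$$
It is therefore well conditioned.

\emph{Conclusion.} The second sum in (a) is bounded using \eqref{eq:total}, the conditioning of $\hat U$ and $\hat V$, and the estimate
$$\sum_l\|E_l(\hat V^+)^T\|_F^2\le\e^2\|\hat V^+\|_F^2\lesssim k\e^2.$$
If $0<\gamma_j<32\Delta$, then (b) holds for any $t$, because every rank-one term has norm $\lesssim1\lesssim\e/\gamma_j$. Finally, $k\le\min(d_1,d_2)$, so the costs of all the steps add up to $\Ot((L+k)d_1d_2)$. Taking $c$ large enough completes the proof. \qed
\end{proof}

\end{document}
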